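# On Large Learning Rates in Distributed Least Squares Solvers with Frequency Identifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Zhang, Li and Wang proposed a distributed least squares solver that removes $k$ unknown sinusoids from each measurement by means of a gradient identifier. We ask how its exponential convergence rate depends on the learning rate $\ell$. For large $\ell$, persistence of excitation guarantees a rate of order $1/\ell$, and this order is optimal over all persistently exciting regressors. We show that the actual rate follows a different law. For $k\ge2$ and almost every choice of frequencies it is $\ell^{-\min\{(k-1)/3,\,1\}+o(1)}$. For two sinusoids it is asymptotic to $\Gamma\ell^{-1/3}$, where $\Gamma$ is explicit up to one universal constant. The fractional powers come from rare passages of the regressor near the origin. An example shows that for harmonically related frequencies the rate can instead be of order $1/\ell$ or of order $\ell$, depending on the phases.

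## I. Introduction

Let $N$ networked nodes seek the least squares solution $y^*$ of
$$z=Hy,\qquad H\in\mathbb R^{N\times m},\tag{1}$$
when each entry of $z$ is measured together with several sinusoids of unknown frequencies. Tang, Zhang, Li and Wang [1] combine a primal-dual flow with a frequency identifier at each node and show exponential convergence. The identifier has a learning rate $\ell$, whose effect on the exponent is not examined. Their simulation has one sinusoid per node, and in that case the identifier's rate is proportional to $\ell$. This paper determines what happens with more than one.

*Literature review*: The identifier in [1] follows [2], [3]. Its error obeys the degenerate gradient flow $\dot\xi=-\ell\phi\phi^\top\xi$ with a persistently exciting regressor $\phi$. Rate estimates for this flow go back to Sondhi and Mitra [4] and Anderson [5]; see also [6], [7]. For large $\ell$ the guaranteed rate is of order $1/\ell$, and the rotating regressor $(\cos t,\sin t)$ has exactly this order. Chitour, Mason and Prandi [8] proved that the classical estimate is optimal, up to a dimensional constant, for the worst regressor with given excitation bounds. Modified estimators avoid the slowdown by adding filters [9]. These results do not give the rate for the regressor that a frequency identifier actually produces, and we know of no earlier determination of it at large gain.

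We borrow ideas from two other areas. Adiabatic theory describes strongly damped linear flows by parallel transport [10], and fractional laws caused by rare near-degeneracies are familiar from Landau–Zener dissipation [11]. To pass from finite to infinite time we adapt the large deviation and avalanche principle method for quasi-periodic Schrödinger cocycles [12], [13].

*Statement of contributions*: For almost every frequency vector, the identifier's rate is asymptotic to $\Gamma\ell^{-1/3}$ for two sinusoids and equals $\ell^{-2/3+o(1)}$ for three. Both exceed the excitation bound by a power of $\ell$. That bound is correct within a logarithm for four sinusoids, and within a constant for five or more. The results cover both the plain and the normalized gradient law of [1]. We also prove that the network generically converges at exactly the rate of its slowest identifier.

*Organization*: Section II recalls the solver and poses the question. Section III studies one identifier, and Section IV derives the rates. Section V gives an example and Section VI concludes. The longer proofs are in the Appendix.

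## II. Problem statement

Let $H$ have rank $m$ and nonzero rows $H_i$. Node $i$ measures
$$\tilde z_i(t)=z_i+\sum_{j=1}^{k_i}A_{ij}\sin(\omega_{ij}t+\varphi_{ij}),$$
where $A_{ij}>0$ and the frequencies at each node are positive and distinct. With edge weights $a_{ij}$, the solver of [1] is
$$\begin{aligned}\dot x_i&=-\kappa_1H_i^\top(H_ix_i-\hat z_i)-(\kappa_1+\kappa_2)\sum_ja_{ij}(x_i-x_j)-\sum_ja_{ij}(v_i-v_j),\\ \dot v_i&=\kappa_1\kappa_2\sum_ja_{ij}(x_i-x_j).\end{aligned}\tag{2}$$

We drop the node index to describe the compensated measurement $\hat z$. Define $\alpha\in\mathbb R^k$ by
$$\prod_{j=1}^k(s^2+\omega_j^2)=s^{2k}+\sum_{j=1}^k\alpha_js^{2j-2}.$$
Take a monic Hurwitz polynomial $q$ of degree $2k+1$ and the filter $q(d/dt)\zeta=\tilde z$. Put $\eta_0=(\zeta,\ddot\zeta,\dots,\zeta^{(2k-2)})^\top$ and $\eta=\dot\eta_0$. Then
$$e=-\zeta^{(2k+1)}-\hat\alpha^\top\eta,\qquad \dot{\hat\alpha}=\frac{\ell e\eta}{1+\nu|\eta|^2},\tag{3}$$
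$$\hat z=-e+\frac{q(0)}{\hat\alpha_1}\big(\zeta^{(2k)}+\hat\alpha^\top\eta_0\big).\tag{4}$$
Here $\nu=0$ gives the plain gradient law and $\nu>0$ the normalized one.

Formula (4) is the compensator that [1] defines through a Sylvester equation. Indeed, in both descriptions $\tilde z-\hat z$ is the unique linear function of the filter state that returns the disturbance in every steady state with the estimated frequencies. The compensator can be singular when $\hat\alpha$ is far from $\alpha$. We use (4) for $\hat\alpha$ near $\alpha$ and allow any locally bounded measurable $\hat z$ at other times. This choice does not affect (3).

For a signal $f$, write $\operatorname{rate}(f)=-\limsup_{t\to\infty}t^{-1}\log|f(t)|$.

**Problem 1.** Determine $\operatorname{rate}(x-\mathbf 1\otimes y^*)$ for large $\ell$, all other data being fixed.

**Assumption 1.** When $\hat z_i=z_i$ for all $i$, system (2), taken modulo a common shift of the $v_i$, has an exponentially stable equilibrium with $x=\mathbf 1\otimes y^*$.

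**Assumption 2.** The frequency vector $\omega\in\mathbb R^k$ of each node satisfies, for all $j\in\mathbb Z^k\setminus\{0\}$:

(a) $|j^\top\omega|\ge c|j|^{-\tau}$, for some $c,\tau>0$;

(b) if $k=3$, $\operatorname{dist}(j,\mathbb R\omega)\ge c_\delta|j|^{-1/2-\delta}$, for every $\delta>0$ and some $c_\delta>0$.

Assumption 1 concerns only the nominal solver and is the subject of [1, Lemma 1]. Assumption 2 holds for almost every $\omega$ by the Borel–Cantelli lemma. We call $\omega\in\mathbb R^3$ *badly approximable* if (b) holds with $\delta=0$. A classical example, which also satisfies (a), is $(1,2^{1/3},4^{1/3})$.

Below, $c$ and $C$ denote positive constants that may depend on the fixed data. They do not depend on $\ell$ unless we say so. The torus $\mathbb T^k=\mathbb R^k/2\pi\mathbb Z^k$ has total measure one.

## III. Identifier analysis

We first reduce (3) to a quasi-periodic linear system. We then bound its rate from above through the contraction of volumes, and from below through the dissipated energy.

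### A. Error dynamics

In steady state $\eta(t)=V\sin(\theta+\omega t)$. The sine acts componentwise, $\theta$ is a fixed translate of the phase vector $\varphi$, and
$$V_{lj}=\frac{A_j\omega_j(-\omega_j^2)^{l-1}}{|q(\mathrm i\omega_j)|}.$$
This is a Vandermonde matrix with rescaled columns, so it is invertible. Up to filter transients, $\hat\alpha-\alpha$ solves
$$\dot\xi=-\ell\phi\phi^\top\xi,\qquad \phi(t)=F(\theta+\omega t),\qquad F(\theta)=\frac{V\sin\theta}{\sqrt{1+\nu|V\sin\theta|^2}}.\tag{5}$$
Let $\Phi(T,\theta)$ be the transition matrix on $[0,T]$. It is a contraction. By superadditivity we may define
$$\lambda(\ell)=\lim_{T\to\infty}\frac1T\int-\log\|\Phi(T,\theta)\|\,d\theta=\sup_{T>0}\frac1T\int-\log\|\Phi(T,\theta)\|\,d\theta.\tag{6}$$

For rationally independent frequencies, Kingman's theorem [14] gives $\operatorname{rate}(\Phi(\cdot,\theta))=\lambda$ for almost every $\theta$. Its uniform version for uniquely ergodic systems [15] gives, for every $\delta>0$,
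$$\|\Phi(T,\theta)\|\le C_{\delta,\ell}\,e^{-(\lambda-\delta)T}\quad\text{for all }\theta\text{ and }T\ge0.\tag{7}$$
So $\lambda$ is both the typical rate and the worst rate over all phases.

The classical estimate is
$$\lambda(\ell)\ge c/\ell\qquad(\ell\ge1).\tag{8}$$
To see it, choose $T_1$ with $\int_0^{T_1}\phi\phi^\top dt\ge cI_k$ for all $\theta$. Let $|\xi(0)|=1$ and $Q^2=\int_0^{T_1}(\phi^\top\xi)^2dt$. On $[0,T_1]$ we have $|\xi(t)-\xi(0)|\le C\ell Q$, so $c\le(1+C\ell)Q$. Hence $|\xi(T_1)|^2=1-2\ell Q^2\le1-c/\ell$.

This argument ignores the fact that $F$ has zeros. They form the lattice $Z=\pi\mathbb Z^k$, and $DF(p)=V\operatorname{diag}(\pm1)$ for $p\in Z$. With $d(\theta)=\operatorname{dist}(\theta,Z)$,
$$c\,d\le|F|\le C\,d,\qquad \big|D^j(F/|F|)\big|\le C\,d^{-j}\quad(j\le4).\tag{9}$$

### B. Contraction of volumes

Let $k\ge2$. The matrix $Y=(\det\Phi)\Phi^{-\top}$ solves
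$$\dot Y=-\ell\big((\phi^\top\phi)I_k-\phi\phi^\top\big)Y.\tag{10}$$
Its norm is the product of the $k-1$ largest singular values of $\Phi$. The coefficient matrix in (10) is symmetric, with two largest eigenvalues $0$ and $-\ell|\phi|^2$. So on any time interval
$$\|Y\|\le1,\qquad\|{\wedge^2}Y\|\le e^{-\ell\int|\phi|^2dt}.\tag{11}$$
Put
$$W_T(\theta)=-\log\|Y(T,\theta)\|,\qquad M(T)=\int W_T\,d\theta,\qquad\Lambda=\lim_{T\to\infty}\frac{M(T)}T .$$
The function $M$ is superadditive, and
$$(k-1)\lambda\le\Lambda,\quad\text{with equality if }k=2.\tag{12}$$

The first lemma says that (10) follows the direction of $\phi$ when that direction turns slowly.

**Lemma 1.** On $[t_1,t_2]$ let $\phi=rn$, where $n$ is a $C^1$ unit vector and $r\neq0$ almost everywhere. Suppose
$$\mathcal I=\int_{t_1}^{t_2}\frac{|\dot n|^2}{\ell r^2}\,dt\le\frac14 .$$
Then the transition matrix $Y$ of (10) on $[t_1,t_2]$ satisfies $\|Y\|\ge e^{-4\mathcal I}$ and
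$$\|Y-n(t_2)n(t_1)^\top\|\le C\big(\sqrt{\mathcal I}+e^{-\ell\int r^2dt}\big).$$

*Proof.* Let $w$ be the vector solution of (10) with $w(t_1)=n(t_1)$, and let $a=n^\top w/|w|$. Then
$$\tfrac d{dt}\log|w|=-\ell r^2(1-a^2),\qquad \dot a\ge\ell r^2a(1-a^2)-|\dot n|\sqrt{1-a^2}.$$
As long as $a\ge1/2$, this gives
$$\dot a\ge\tfrac14\ell r^2(1-a^2)-\frac{|\dot n|^2}{\ell r^2}.\tag{13}$$
Integrating, $0\ge a-1\ge-\frac14\log|w|-\mathcal I$. Thus $a\ge1-\mathcal I\ge3/4$ throughout, and $|w|\ge e^{-4\mathcal I}$.

Write $n_j=n(t_j)$. We have shown $n_2^\top Yn_1\ge1-5\mathcal I$. Since $\|Y\|\le1$, both $|Yn_1-n_2|$ and $|Y^\top n_2-n_1|$ are at most $\sqrt{10\mathcal I}$. For a unit vector $f\perp n_1$ it follows that
$$|n_2^\top Yf|\le\sqrt{10\mathcal I},\qquad|n_2\wedge Yf|\le\|{\wedge^2}Y\|+\sqrt{10\mathcal I}.$$
Now apply (11). ∎

Lemma 1 stops applying when $\phi$ comes within about $\ell^{-1/3}$ of the origin. After rescaling, such a passage is described by the planar system
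$$\frac{d\xi}{ds}=-\begin{bmatrix}s^2&s\beta\\ s\beta&\beta^2\end{bmatrix}\xi,\tag{14}$$
whose regressor is $(s,\beta)^\top$. The norm of its transition matrix on $[-S,S]$ is nonincreasing in $S$. Let $\rho(\beta)$ be its limit as $S\to\infty$, and define the universal constant
$$J=\int_{-\infty}^\infty-\log\rho(\beta)\,d\beta.$$
For $k=2$ put $u_\pm=V(\omega_1,\pm\omega_2)^\top$ and
$$\Gamma=\frac{|u_+|^{4/3}+|u_-|^{4/3}}{2\pi^2|\det V|}\,J.\tag{15}$$
Finally, let $T_0=1/(2|\omega|)$ and
$$G_2=\ell^{-1/3},\qquad G_3=\ell^{-2/3},\qquad G_4=\ell^{-1}\log\ell,\qquad G_k=\ell^{-1}\ \ (k\ge5).$$

**Lemma 2.** We have $0<J<\infty$. For $T\in\{T_0,2T_0\}$ and large $\ell$, $M(T)\le CG_k$. If $k=2$, then $M(T)=(\Gamma+o(1))T\ell^{-1/3}$ as $\ell\to\infty$.

A finite-time estimate does not by itself bound $\Lambda$ from above, because the direction that survives one interval could be destroyed in the next. The following lemma controls this loss.

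**Lemma 3.** Under Assumption 2(a), for large $\ell$,
$$\frac{M(T_0)}{T_0}\le\Lambda\le\frac{M(2T_0)-M(T_0)}{T_0}+C\ell^{-2}.$$

Both lemmas are proved in the Appendix.

### C. Three sinusoids

For $k=3$ there are two slow directions, and a close passage damps only one of them. A lower bound on $\lambda$ must exclude errors that escape damping at every passage.

Let $P$ be the orthogonal projection onto $\omega^\perp$, and let $t(p)=p^\top\omega/|\omega|^2$. Define
$$h=\min\big\{|Pp|:\ p\in Z\setminus\{0\},\ |t(p)|\le\ell^{2/3}\big\}.\tag{16}$$

**Lemma 4.** If $k=3$ and the frequencies are rationally independent, then $\lambda(\ell)\ge c\,\ell h^5$ for large $\ell$.

The proof, in the Appendix, compares four nearby phases and shows that for at least one of them every error is damped.

## IV. Convergence rate analysis

We first state the law for one identifier and then transfer it to the network.

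**Theorem 1.** Let Assumption 2 hold and fix $\nu\ge0$. For $k=1$, $\lambda(\ell)=\ell\int F^2d\theta$. For $k\ge2$, as $\ell\to\infty$:

| Number of sinusoids | Rate of the identifier |
|---|---|
| $k=2$ | $\lambda=(\Gamma+o(1))\,\ell^{-1/3}$, with $\Gamma$ given by (15) |
| $k=3$ | $c_\delta\,\ell^{-2/3-\delta}\le\lambda\le C\ell^{-2/3}$ for every $\delta>0$ |
| $k=4$ | $c\,\ell^{-1}\le\lambda\le C\ell^{-1}\log\ell$ |
| $k\ge5$ | $c\,\ell^{-1}\le\lambda\le C\ell^{-1}$ |

For $k=3$ and badly approximable $\omega$, one may take $\delta=0$.

*Proof.* For $k=1$, system (5) is scalar and the formula follows from (6). For $k\ge2$, Lemmas 2 and 3 give $\Lambda\le CG_k$, so (12) yields all the upper bounds. For $k=2$, both bounds in Lemma 3 equal $(\Gamma+o(1))\ell^{-1/3}$, and $\lambda=\Lambda$.

For $k=3$, a minimizer in (16) has $|p|\le C\ell^{2/3}$. Assumption 2(b) gives $h\ge c_\delta\ell^{-1/3-2\delta/3}$, and Lemma 4 gives $\lambda\ge c_\delta\ell^{-2/3-10\delta/3}$. Here $\delta>0$ is arbitrary, and $\delta=0$ is allowed for badly approximable $\omega$. For $k\ge4$ the lower bound is (8). ∎

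**Remark 1.** The exponents can be read as follows. A passage at distance about $b\ge\ell^{-1/3}$ from the origin removes a fraction of order $1/(\ell b^3)$ of the error. Such passages occur about $b^{k-1}$ times per unit time, so they contribute $b^{k-4}/\ell$ to the rate. For $k<4$ the closest passages dominate. This also explains why $\Gamma$ does not depend on $\nu$: normalization has no effect near the origin.

**Theorem 2.** Let Assumptions 1 and 2 hold, let $\bar k=\max_ik_i\ge2$, and let $\ell$ be large. Let $\lambda_i$ be the rate (6) at node $i$, and let $\lambda_*=\min_i\lambda_i$. Every trajectory of (2)–(4) satisfies
$$\operatorname{rate}(x-\mathbf 1\otimes y^*)\ge\lambda_*=\ell^{-\min\{(\bar k-1)/3,\,1\}+o(1)}.$$
For almost all disturbance phases, equality holds for almost every initial state.

*Proof.* Fix $\mu>0$ smaller than the decay rates of the filters and of the nominal system (2), and smaller than every $g_i=q_i(0)/\alpha_{i1}$. This number does not depend on $\ell$. Theorem 1 gives the stated order of $\lambda_*$, so $0<\lambda_*<\mu$ for large $\ell$. In the rest of this proof, constants may depend on $\ell$ and on the trajectory.

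*Step 1: the inequality.* At any node, $\bar\alpha=\hat\alpha-\alpha$ solves
$$\dot{\bar\alpha}=-(\ell\phi\phi^\top+E(t))\bar\alpha+w(t),\tag{17}$$
where $E$ and $w$ are $O(e^{-\mu t})$ and do not depend on $\hat\alpha(0)$. Let $\Psi_{t,s}$ and $\Phi_{t,s}$ be the transition matrices of (17) and (5) from time $s$ to time $t$. By (7), Gronwall's inequality and variation of constants,
$$\|\Psi_{t,s}\|\le C_\delta e^{-(\lambda-\delta)(t-s)},\qquad\|\Psi_{t,s}-\Phi_{t,s}\|\le C_\delta e^{-(\lambda-\delta)(t-s)-\mu s}.\tag{18}$$
Hence $\operatorname{rate}(\bar\alpha)\ge\min\{\lambda,\mu\}\ge\lambda_*$.

Put $\psi(t)=-V\operatorname{diag}(\omega)^{-1}\cos(\theta+\omega t)$. For large $t$, substitution in (4) gives
$$\hat z-z=\bar\alpha^\top\Big(\dot\psi+\frac{q(0)}{\hat\alpha_1}\psi\Big)+O(e^{-\mu t}),\tag{19}$$
and the derivative of the remainder is also $O(e^{-\mu t})$. So $\hat z-z$ and its derivative have rate at least $\lambda_*$. By Assumption 1, so do $x-\mathbf 1\otimes y^*$, $\dot x$ and $\ddot x$.

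*Step 2: the slowest identifier.* Call a signal *fast* if its rate exceeds $\lambda_*$. Take a node with $\lambda=\lambda_*$ and a phase with $\operatorname{rate}(\Phi_{\cdot,0})=\lambda$. Suppose that $\|\Psi_{t,0}\|\le Ce^{-(\lambda+\delta_0)t}$ for some $\delta_0>0$. If $B$ bounds the coefficient matrix in (17), then $\|\Psi_{t,s}\|\le Ce^{-(\lambda+\delta_0)t+Bs}$. Using $\Phi_{t,0}=\Phi_{t,s}\Phi_{s,0}$, (7) and (18), we get
$$\|\Phi_{t,0}\|\le Ce^{-(\lambda+\delta_0)t+Bs}+C_\delta e^{-(\lambda-\delta)t-\mu s}.$$
Take $s=\gamma t$ with $0<\gamma<\min\{1,\delta_0/B\}$, and take $\delta<\mu\gamma$. Then $\Phi_{\cdot,0}$ is fast, a contradiction. Therefore the values of $\hat\alpha(0)$ for which $\bar\alpha$ is fast lie in a proper affine subspace.

*Step 3: the network does not hide this error.* It remains to show that if $x-\mathbf 1\otimes y^*$ is fast, then so is $\bar\alpha$. Landau's inequality $\|\dot f\|_\infty^2\le4\|f\|_\infty\|\ddot f\|_\infty$ on $[t,\infty)$ shows that $\dot x$ is fast. By the second equation of (2), $v$ differs from a constant by a fast signal. Since $H_i\ne0$ and $\hat z_i\to z_i$, the first equation shows that $\hat z_i-z_i$ is fast.

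Put $f=\psi^\top\bar\alpha$. Since $|\bar\alpha|^2$ is fast, (19) shows that $\dot\psi^\top\bar\alpha+gf$ is fast. By (17),
$$\dot f=-g\Big(1-\frac{\ell\,\psi^\top\dot\psi}{1+\nu|\dot\psi|^2}\Big)f+\text{a fast signal}.$$
The fraction is an odd function of $\theta+\omega t$, so its averages over long intervals tend to zero uniformly. As $g>\lambda_*$, the signal $f$ is fast. Then $\dot\psi^\top\bar\alpha$ is fast, hence so is $\dot{\bar\alpha}$ by (17), and hence so is $\bar\alpha$. ∎

**Remark 2.** Since $\lambda\le C\ell$ and $\lambda\to0$ as $\ell\to\infty$, one node with two sinusoids imposes a finite speed limit on the whole network. No choice of $\ell$, $\kappa_1$ and $\kappa_2$ removes it.

## V. Example

We work out a two-tone example analytically. Take $k=2$ and $\nu=0$, with amplitudes such that the columns of $V$ are $(1,-\omega_j^2)^\top$. For $\omega=(1,\sqrt2)$ we have $|\det V|=1$ and $|u_\pm|^2=12\pm6\sqrt2$. Theorem 1 gives
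$$\lim_{\ell\to\infty}\ell^{1/3}\lambda(\ell)=\frac{(12+6\sqrt2)^{2/3}+(12-6\sqrt2)^{2/3}}{2\pi^2}\,J\approx0.496\,J.$$

A fundamental with its third harmonic behaves differently, so some non-resonance assumption is needed.

**Proposition 1.** Let $\omega=(1,3)$ and $\nu=0$.

(a) If the line $\theta+\mathbb R\omega$ misses $Z$, then $c/\ell\le\operatorname{rate}(\Phi(\cdot,\theta))\le C_\theta/\ell$ for large $\ell$.

(b) For every large $\ell$ there is a phase $\theta$ with $\operatorname{rate}(\Phi(\cdot,\theta))=\frac\ell4\operatorname{tr}(V^\top V)$.

*Proof.* In the plane, $Y$ is $\Phi$ conjugated by a quarter turn, so we may work with $Y$.

(a) The proof of (8) gives the lower bound. Since $|\phi|$ is bounded away from zero, the right side of (13) is positive at $a=1/2$ for large $\ell$. So (13) holds for all time, and integrating it gives $-\log|w(t)|\le C_\theta t/\ell$.

(b) We have $\phi(t+\pi)=-\phi(t)$, so $Y(\pi,\theta)$ is a monodromy matrix. For $\theta=(0,\pi/2)$ the regressor never vanishes. Lemma 1 with $n=\phi/|\phi|$ gives $\operatorname{tr}Y(\pi,\theta)\to-1$.

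For $\theta=0$ we have $\phi=\sin t\cdot V(1,\,3-4\sin^2t)^\top$. Let $n$ be the direction of the vector factor. Then $n(\pi)=n(0)$ and $|\dot n|\le C|\sin t|$, so $\mathcal I\le C/\ell$. Lemma 1 gives $\operatorname{tr}Y(\pi,0)\to1$.

For large $\ell$ the trace therefore vanishes at some intermediate phase. There both Floquet multipliers have modulus $(\det Y(\pi,\theta))^{1/2}=\exp(-\pi\ell\operatorname{tr}(V^\top V)/4)$. ∎

Part (b) shows that repeated close passages can destroy the slow mode altogether. Lemma 3 rules this out under Assumption 2.

## VI. Conclusion

For almost all frequencies, we have found the power of the learning rate that governs the convergence of the solver of [1], for every number of sinusoids. The excitation bound $1/\ell$ is too small by a factor of order $\ell^{2/3}$ for two sinusoids and $\ell^{1/3+o(1)}$ for three. It has the correct order from five on. For four sinusoids our bounds differ by a logarithm. We expect the upper bound to be the true order, but have not proved it.

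## Appendix

### A. Two facts from complex analysis

**(F1)** Let $X$ be a matrix function, holomorphic on the complex ball of radius $6R$ about a real point $\theta_0$. Suppose $X(\theta_0)\ne0$ and $\|X\|\le e^B\|X(\theta_0)\|$ on the ball, with $B>0$. Then, for $s>0$, the real points within distance $R$ of $\theta_0$ at which $\|X\|<e^{-sB}\|X(\theta_0)\|$ have measure at most $Ce^{-s}R^k$.

This follows from Cartan's estimate [16, Lecture 11]: if $f$ is holomorphic on $|z|\le2eR$, $|f(0)|=1$ and $\log|f|\le B$, then for small $\varrho>0$ we have $\log|f|\ge-B\log(15e^3/\varrho)$ on $|z|\le R$ outside discs of total radius at most $\varrho R$. Choose unit vectors $a,b$ with $|a^*X(\theta_0)b|=\|X(\theta_0)\|$. Apply the estimate to $a^*Xb/\|X(\theta_0)\|$ on each complexified real line through $\theta_0$, and integrate in polar coordinates.

**(F2)** If $U$ is $2\pi$-periodic and subharmonic on a fixed strip about the real axis, and $|U|\le B$ there, then its Fourier coefficients on the real axis satisfy $|\hat U(j)|\le CB/|j|$ for $j\ne0$ [13, Ch. 4].

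We extend $F$ holomorphically to a fixed strip about $\mathbb R^k$ by reading $|V\sin\theta|^2$ as a bilinear square. Equation (10) then extends $Y(T,\cdot)$ holomorphically to that strip.

### B. Proof of Lemma 2

Put $\epsilon=\ell^{-1/3}$ and $b(\theta)=\min_{0\le t\le T}d(\theta+\omega t)$. On the torus, $b$ is the distance to $2^k$ disjoint segments of length at most one. For $s>0$,
$$\operatorname{meas}\{b\le s\}\le Cs^{k-1},\qquad\int_{\{t\in[0,T]:\ d(\theta+\omega t)\ge s\}}d(\theta+\omega t)^{-4}\,dt\le Cs^{-3}.\tag{20}$$

*Step 1: distant passages.* Let $K$ be any sufficiently large constant. By (9), (20) and Lemma 1,
$$W_T\le C(\epsilon/b)^3\quad\text{when }b\ge K\epsilon.\tag{21}$$

*Step 2: a complex bound.* We claim that $\|Y(T,\theta+\theta')\|\le C_K$ for real $\theta$, complex $\theta'$ with $|\theta'|\le24K\epsilon$, and large $\ell$.

Write $\phi=F(\theta+\theta'+\omega t)$ and $d=d(\theta+\omega t)$. Choose a constant $K'$ much larger than $K$. The times with $d\le K'\epsilon$ form at most one interval, of length $O(\epsilon)$. On it the coefficient matrix in (10) is $O(\ell\epsilon^2)$, so solutions grow by a bounded factor.

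On each of the at most two remaining intervals, $\operatorname{Re}(\phi^\top\phi)\ge cd^2$. The vector $n=\phi/\sqrt{\phi^\top\phi}$ satisfies $n^\top n=1$, $|n|\le2$ and $|\dot n|\le C/d$. Write a vector solution of (10) as $an+w$ with $n^\top w=0$. Then
$$\dot a=\dot n^\top w,\qquad\dot w=-\ell(\phi^\top\phi)w-(\dot n^\top w)n-a\dot n.$$
Since $\ell d^3\ge K'^3$ is large,
$$\frac d{dt}\big(|a|^2+|w|^2\big)\le-c\ell d^2|w|^2+\frac Cd|a||w|\le\frac{C|a|^2}{\ell d^4}.$$
Gronwall's inequality and (20) prove the claim.

*Step 3: close passages.* Cover $\{b\le K\epsilon\}$ by $O(1/\epsilon)$ balls of radius $4K\epsilon$ whose centers have $b=K\epsilon$. At the centers $\|Y\|\ge c$, by (21). Step 2 and (F1) give
$$\operatorname{meas}\{b\le K\epsilon,\ W_T>s\}\le C_K\epsilon^{k-1}e^{-c_Ks}.\tag{22}$$
Integrate (22) in $s$, and sum (21) over dyadic shells using (20). This gives
$$M(T)\le C\epsilon^{k-1}+C\epsilon^3\sum_{j\ge0:\ 2^j\epsilon\le C}(2^j\epsilon)^{k-4}\le CG_k.$$

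*Step 4: the limit for $k=2$.* Fix $p\in Z$. Put $D=DF(p)$ and $u=D\omega$, and let $u^\perp$ be a unit normal to $u$. Use the coordinates
$$\theta=p-t_0\omega+\epsilon|u|^{1/3}\beta D^{-1}u^\perp,\qquad d\theta=\frac{\epsilon|u|^{4/3}}{4\pi^2|\det V|}\,dt_0\,d\beta .$$
Fix $t_0\in(0,T)$ and $\beta$, and set $t=t_0+\epsilon|u|^{-2/3}s$. For $|s|\le S$,
$$\phi=\epsilon|u|^{1/3}\big(su/|u|+\beta u^\perp\big)+O(\epsilon^2).$$
So, in the basis $(u/|u|,u^\perp)$, the transition matrix of (10) on this interval converges as $\ell\to\infty$. Its limit $Y_S$ is the transition matrix of (10) on $[-S,S]$ with gain $1$ and regressor $(s,\beta)^\top$.

On the two remaining parts of $[0,T]$ we have $d\ge c|t-t_0|$. Lemma 1 applies there, for large $S$, with $\mathcal I\le CS^{-3}$ and $\ell\int|\phi|^2dt\to\infty$. Let $n_\pm$ be the direction of $(\pm S,\beta)^\top$. We obtain
$$\limsup_{\ell\to\infty}\Big|\,\|Y(T,\theta)\|-|n_+^\top Y_Sn_-|\,\Big|\le CS^{-3/2}.$$
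Applying Lemma 1 to the model system on $|s|\ge S$ gives, in the same way, $\big|\rho(\beta)-|n_+^\top Y_Sn_-|\big|\le CS^{-3/2}$. Letting $S\to\infty$ shows that $\|Y(T,\theta)\|\to\rho(\beta)$.

By (22), the functions $W_T$ are uniformly integrable in $(t_0,\beta)$ on each rectangle $0<t_0<T$, $|\beta|\le B$. There are four zeros on $\mathbb T^2$, with $u=\pm u_+,\pm u_-$. Outside their four rectangles, the set $\{b\le cB\epsilon\}$ has measure $O(\epsilon^2)$ for a suitable $c$, so it contributes $o(\epsilon)$ by (22). The rest contributes $O(\epsilon B^{-2})$ by (20) and (21). Therefore, for each large $B$,
$$\frac{M(T)}{\epsilon T}=\frac{|u_+|^{4/3}+|u_-|^{4/3}}{2\pi^2|\det V|}\int_{-B}^B-\log\rho(\beta)\,d\beta+O(B^{-2})+o(1).$$
Step 3 now implies $J<\infty$, and letting $B\to\infty$ gives the stated limit.

Finally, a solution of (14) with constant norm on $[-1,1]$ is constant and orthogonal to $(s,\beta)^\top$ for all $|s|\le1$. For $\beta\ne0$ it must be zero. So $\rho(\beta)<1$ for $\beta\ne0$, and $J>0$. ∎

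### C. Proof of Lemma 3

The first inequality follows from superadditivity. By (9) and (11), there is $c_0>0$ such that
$$\|{\wedge^2}Y(T,\theta)\|\le e^{-10c_0\ell T}\quad\text{for all }\theta\text{ and }T\ge T_0.$$
Also $0\le W_T\le C\ell T$. Put $\Pi(T)=\operatorname{meas}\{W_{2T}>c_0\ell T\}$ and $\sigma=1/(2\tau+1)$.

*Step 1: large deviations.* We claim that for large $\ell$,
$$T\ge T_0\ \text{ and }\ M(2T)\le2T\quad\Longrightarrow\quad\Pi(T)\le C\ell^{-3}T^{-\sigma}.\tag{23}$$
Let $U=(2\ell T)^{-1}\log\|Y(2T,\cdot)\|$. It is plurisubharmonic on a fixed strip and satisfies $|U|\le C$ there. Moreover $U\le C|\operatorname{Im}\theta|$, because the coefficient matrix in (10) is within $C\ell|\operatorname{Im}\theta|$ of a negative semidefinite matrix. On the real torus, $\int|U|\le1/\ell$ and $\Pi(T)=\operatorname{meas}\{U<-c_0/2\}$.

Set $R=\ell^{-1/(k+2)}$. The set $\{U<-R\}$ has measure at most $R^{k+1}$, so it contains no ball of radius $R/4$. Hence $O(R^{-k})$ balls of radius $R$, with $U\ge-R$ at their centers, cover the torus. Applying (F1) to each with $B=C\ell TR$ gives
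$$\Pi(T)\le Ce^{-c/R}.\tag{24}$$

For a second bound, the identity
$$Y(2T,\theta+s\omega)=Y(s,\theta+2T\omega)\,Y(2T,\theta)\,Y(s,\theta)^{-1}$$
shows that $U$ is $(C/T)$-Lipschitz along $\omega$. By Parseval's identity and Assumption 2(a),
$$\sum_{0<|j|\le K}|\hat U(j)|^2\le CK^{2\tau}T^{-2}.$$
Applying (F2) in each variable, and Parseval's identity in the others, gives $\sum_{|j|>K}|\hat U(j)|^2\le C/K$. With $K=T^{2\sigma}$, Chebyshev's inequality yields $\Pi(T)\le CT^{-2\sigma}$. The geometric mean of this bound and (24) proves (23).

*Step 2: four blocks.* This step is the avalanche principle of [12] for four matrices. Let $\delta=e^{-c_0\ell T}$ and $X_j=Y(T,\theta+(j-1)T\omega)$ for $1\le j\le4$. Outside a set of measure at most $3\Pi(T)$, we have $\|X_{j+1}X_j\|\ge\delta$ for $j=1,2,3$.

For such $\theta$, each $X_j$ has norm at least $\delta$, and the ratio of its second to its first singular value is at most $\delta^8$. So $X_j/\|X_j\|=a_jb_j^\top+O(\delta^8)$ with unit vectors $a_j,b_j$. Consequently
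$$\gamma_j:=\frac{\|X_{j+1}X_j\|}{\|X_{j+1}\|\|X_j\|}=|b_{j+1}^\top a_j|+O(\delta^8),\qquad\gamma_j\ge\delta,$$
$$\frac{\|X_4X_3X_2X_1\|}{\prod_j\|X_j\|}=\gamma_1\gamma_2\gamma_3\big(1+O(\delta^5)\big).$$
Take logarithms and integrate, using $0\le W_t\le C\ell t$ on the exceptional set. This gives
$$M(4T)\le3M(2T)-2M(T)+C\delta+C\ell T\,\Pi(T).\tag{25}$$

*Step 3: iteration.* Let $\mu_j=M(2^jT_0)/(2^jT_0)$. This sequence increases to $\Lambda$. Whenever $\mu_{j+1}\le1$, (23) and (25) give
$$2\mu_{j+2}-\mu_{j+1}\le2\mu_{j+1}-\mu_j+C\ell^{-2}2^{-\sigma j}.$$
Summing these inequalities yields
$$\mu_{j+2}\le2\mu_{j+2}-\mu_{j+1}\le2\mu_1-\mu_0+C\ell^{-2},$$
with $C$ independent of $j$. By Lemma 2, both $\mu_1$ and the right side are below one for large $\ell$. So the induction starts and continues for all $j$. Letting $j\to\infty$ gives the second inequality. ∎

### D. Proof of Lemma 4

Put $T=\ell^{2/3}$. Minkowski's theorem, applied to a cylinder about $\mathbb R\omega$, gives $h^2T\le C$. In particular $\ell h^3\le C$. Let $p$ attain the minimum in (16), with its sign chosen so that $t_*=t(p)>0$. Then $c\le t_*\le T$.

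*Step 1: the reference orbit.* By (16), the projections $Pp'$ of the points $p'\in Z$ with $0\le t(p')\le t_*$ are $h$-separated in the plane $\omega^\perp$. One of them is $0$, so the others satisfy $\sum|Pp'|^{-3}\le Ch^{-3}$. All remaining points of $Z$ are at distance at least one from the segment $[0,t_*]\omega$. Since $t_*\le Ch^{-2}$, it follows that
$$d(\theta+\omega t)\ge ch\ \text{ on }[h,t_*],\qquad\int_h^{t_*}d(\theta+\omega t)^{-4}dt\le Ch^{-3}\tag{26}$$
for $\theta=0$. The same bounds then hold whenever $|\theta|/h$ is small enough.

Let $u=V\omega$, and let $(e_1,e_2,u/|u|)$ be a positively oriented orthonormal basis. We consider the phases
$$\theta=\gamma hV^{-1}a,\qquad a\perp u,\quad\tfrac12\le|a|\le3,$$
where $\gamma$ is a small constant and $\ell$ is so large that $h\le\gamma^2$. In Steps 2 to 4, constants do not depend on $\gamma$. Call $a$ *quiet* if (5) has a solution with
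$$|\xi(0)|=1,\qquad\int_0^{t_*+h}(\phi^\top\xi)^2dt\le\gamma^4h^3.\tag{27}$$
Recall that $\frac d{dt}|\xi|^2=-2\ell(\phi^\top\xi)^2$. A solution satisfying (27) thus has $|\xi|=1-O(\gamma^4)$ on this interval. If $a$ is not quiet, then
$$-\log\|\Phi(t_*+h,\theta)\|\ge\gamma^4\ell h^3.\tag{28}$$

*Step 2: the two passages.* Let $\xi$ satisfy (27). On $[0,h]$ and on $[t_*,t_*+h]$ we have $|\phi|\le Ch$. By the Cauchy–Schwarz inequality, $\xi$ varies by at most $C\ell h^3\gamma^2\le C\gamma^2$ on each of these intervals.

For $0\le s\le1$ we have $\phi(hs)=h(\gamma a+su)+O(h^2)$. So (27) gives
$$|u^\top\xi(h)|+\gamma|a^\top\xi(h)|\le C\gamma^2.\tag{29}$$
Similarly, $\phi(t_*+hs)=h(Dw+sD\omega+O(\gamma))$, where $D=DF(p)$ and $w=-Pp/h$ is a unit vector orthogonal to $\omega$. Let $f_*$ be a unit normal to $Dw$ and $D\omega$. It does not depend on $a$, and (27) gives
$$\xi(t_*)=\pm f_*+O(\gamma).\tag{30}$$

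*Step 3: transport between the passages.* Put $n=\phi/|\phi|$ on $[h,t_*]$. Note that $n(t_*)^\top f_*=O(\gamma)$. Let $f(t_*)$ be the normalized projection of $f_*$ onto $n(t_*)^\perp$, and extend it backward by parallel transport:
$$\dot f=-(\dot n^\top f)\,n.$$
Then $f$ is a unit vector orthogonal to $n$. It is defined whether or not $a$ is quiet.

For a solution satisfying (27), $\frac d{dt}(f^\top\xi)=-(\dot n^\top f)(n^\top\xi)$. By (9), (26) and (27), the variation of $f^\top\xi$ on $[h,t_*]$ is at most
$$C\Big(\int_h^{t_*}d^{-4}dt\Big)^{1/2}\Big(\int_h^{t_*}(\phi^\top\xi)^2dt\Big)^{1/2}\le C\gamma^2.$$
By (30) and $|\xi|=1-O(\gamma^4)$, we have $|f^\top\xi|\ge1-C\gamma^2$ at time $t_*$, and hence also at time $h$. So $f(h)=\pm\xi(h)+O(\gamma)$. With (29), this shows
$$a\text{ quiet}\quad\Longrightarrow\quad a^\top f(h)=O(\gamma).\tag{31}$$

*Step 4: four phases cannot all be quiet.* Fix $a_0\perp u$ with $|a_0-e_1|\le\gamma$, and let $a=a_0+se_2$ for $-1\le s\le2$. Let $E_1$ be the normalized projection of $e_1$ onto $n(h)^\perp$, and let $E_2=n(h)\times E_1$. Since $n(h)=u/|u|+O(\gamma)$, we have $E_j=e_j+O(\gamma)$. Write
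$$f(h)=E_1\cos\chi(s)+E_2\sin\chi(s)$$
with $\chi$ smooth.

The vector $g=n\times f$ is also parallel, and differentiation gives
$$\partial_t(g^\top\partial_sf)=(\dot n^\top g)(f^\top\partial_sn)-(\dot n^\top f)(g^\top\partial_sn)=\det(n,\partial_sn,\dot n).$$
At $t=h$ we have $g^\top\partial_sf=\chi'+E_2^\top\partial_sE_1$. Hence
$$\chi'=(g^\top\partial_sf)\big|_{t=t_*}-E_2^\top\partial_sE_1-\int_h^{t_*}\det(n,\partial_sn,\dot n)\,dt.$$
By (9), $|\partial_s^jn|\le C(\gamma h/d)^j$ and $|\partial_s^j\dot n|\le Cd^{-1}(\gamma h/d)^j$ for $j\le3$. Differentiate twice more in $s$. The boundary terms become $O(\gamma^3)$ and the integrand becomes $O(\gamma^3h^3d^{-4})$. By (26), $|\chi'''|\le C\gamma^3$, so
$$\chi(2)-3\chi(1)+3\chi(0)-\chi(-1)=O(\gamma^3).\tag{32}$$

Suppose that $a$ is quiet for each of $s=-1,0,1,2$. By (31), at these points
$$\chi(s)=\pi/2+\arctan s+O(\gamma)\pmod\pi .$$
The left side of (32) is then $\arctan2-\pi/2+O(\gamma)$ modulo $\pi$. This contradicts (32) when $\gamma$ is small. We fix such a $\gamma$.

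*Step 5: counting phases.* By Step 4, four translates of the non-quiet set cover a disc of radius $\gamma$. The corresponding phases form a set $\Theta$ of area at least $ch^2$ in the plane $V^{-1}(u^\perp)$, which is transverse to $\omega$.

The tube $\{\theta-t\omega:\theta\in\Theta,\ 0\le t\le T\}$ projects injectively to $\mathbb T^3$. Otherwise two of its points would differ by $2p'$ for some $p'\in Z\setminus\{0\}$. Then $|t(p')|\le T$ and $|Pp'|\le C\gamma h<h$, provided $\gamma$ was chosen small enough, which contradicts (16). So the tube has measure at least $ch^2T$.

For each phase in the tube, the interval $[0,3T]$ contains a subinterval to which (28) applies. All transition matrices are contractions, so $-\log\|\Phi(3T,\cdot)\|\ge\gamma^4\ell h^3$ on the tube. By (6),
$$\lambda\ge\frac{ch^2T\cdot\gamma^4\ell h^3}{3T}\ge c\,\ell h^5.\qquad∎$$
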